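# A Universal Limit for the Price of Localization in Smooth POMDPs with Frequent Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost POMDPs whose state is a controlled diffusion on a torus, discretized with time step $\varepsilon$ and observed at each step through a nonlinear sensor with additive Gaussian noise. We assume that the model is smooth and identifiable, that the fully observed problem has a nondegenerate interior optimal feedback, and that the rank of the sensor along this feedback is locally constant almost everywhere. We prove that the optimal cost exceeds the fully observed one by $(\bar\kappa+o(1))\varepsilon^{1/3}$. The constant is the averaged value of a limit problem in which a Brownian motion is tracked with a free quadratic sensor and a priced linear one. Dropping the quadratic sensor gives a constant defined by a convex program. We show that it is exact if and only if a curvature of the sensor vanishes almost everywhere, and that it is at most $1.89\,\bar\kappa$. With enough particles, Particle Filter-based policies that use only the circular mean of the belief achieve this second constant up to any tolerance.

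## 1 Introduction

We study a Partially Observable Markov Decision Process (POMDP) with continuous state, observation and action spaces. The **state process** lives on the torus $X=(\mathbb R/2\pi\mathbb Z)^d$. Together with the **observation process** $Y_t\in\mathbb R^{d_Y}$, it obeys

$$X_{t+1}=X_t+\varepsilon F(X_t,A_t)+\sqrt\varepsilon\,U_t,\qquad Y_t=h(X_t,A_t)+V_t, \tag{1}$$

where the $U_t,V_t$ are independent standard Gaussian vectors and the law of $X_1$ is arbitrary. The **action** $A_t$ belongs to a set $A$, which is either a compact convex subset of $\mathbb R^{d_A}$ or a torus of that dimension. A **policy** $\pi$ selects $A_t$ from $Y_{1:t-1}$ and from its own random numbers. We minimize

$$J_\varepsilon(\pi)\overset{\rm def}=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n r(X_t,A_t),$$

and write $J^*_\varepsilon$ for the infimum over all policies.

Coquelin, Deguest and Munos (2008) optimize policies that depend on a few **belief features**, computed by a **Particle Filter** (PF). In their experiment a robot measures its squared distance to a goal. The best parameter turns out not to be the greedy one, because moving sideways improves localization. This raises three questions. What does an optimal policy pay for localization? How far from optimal is a policy that uses only the mean of the belief? And how special is their example?

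The tradeoff is the dual effect of Feldbaum (1960) and Bar-Shalom and Tse (1974). Planners usually handle it with a compressed or Gaussian belief (Roy & Thrun, 1999; Platt et al., 2010). Approximate filters are well understood for accurate sensors of full rank (Picard, 1986). For a static unknown parameter, Graves and Lai (1997) express the optimal regret through a design problem, and Ziemann and Sandberg (2022) derive regret lower bounds from a singular Fisher information. Sharp constants for a static scalar model appear in arXiv:2612.11287. Regret bounds in changing environments are given by Keskin and Zeevi (2017) and Min and Russo (2023). Maynard-Zhang et al. (2026) prove gaps between certainty-equivalent and optimal control with action-dependent observations. These works do not determine the optimal cost of a nonlinear model such as (1).

We determine its leading behavior as $\varepsilon\to0$, under the smoothness, identifiability and rank assumptions of Section 2. Section 3.1 analyzes a PF-based policy and obtains a Gaussian constant. Our main contribution, in Section 3.2, identifies the optimal constant: every model in the class reduces locally to a tracking problem with a quadratic sensor, as in the example of Coquelin et al. Section 3.3 shows exactly when the two constants agree and bounds their ratio. Section 4 returns to the example, where they differ.

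## 2 Greedy control and probing

We first describe the fully observed problem, and then the price of information. The functions $F,h,r$ are smooth. On a torus, a difference means its shortest representative. We write $\delta\overset{\rm def}=\varepsilon^{1/3}$.

### 2.1 The loss of an action

**(A1)** There are a number $\lambda$ and a smooth function $\Phi$ such that the **loss**
$$\ell(x,a)\overset{\rm def}=r(x,a)+F(x,a)\cdot\nabla\Phi(x)+\tfrac12\Delta\Phi(x)-\lambda$$
is nonnegative. For each $x$ it vanishes at exactly one action $a^*(x)$, which is interior to $A$, and $R(x)\overset{\rm def}=\frac12D_a^2\ell(x,a^*(x))$ is positive definite.

Thus $\Phi$ solves the Bellman equation of the fully observed diffusion, $\lambda$ is its optimal cost, and $a^*$ is the **greedy feedback**. This feedback is smooth, and $\ell(x,a)$ is bounded above and below by constant multiples of $|a-a^*(x)|^2$. Let $\mu$ be the invariant law of $dX=F(X,a^*(X))dt+dW$. It has a smooth positive density.

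**(A2)** There are actions $a_1,\dots,a_k$ such that $x\mapsto(h(x,a_j))_{j\le k}$ is injective and has an injective differential.

**(A3)** The rank of $H(x)\overset{\rm def}=(D_xh)(x,a^*(x))$ is locally constant at almost every $x$.

We call these points **regular**; they form an open set. Assumption (A3) holds whenever $H$ is real analytic.

### 2.2 The price of information

Fix a regular $x$, which we often omit from the notation. The greedy action is blind, to first order, to the subspace $K\overset{\rm def}=\ker H$. Put $\Gamma\overset{\rm def}=Da^*(x)$ and $|u|_R^2\overset{\rm def}=u^\top Ru$. An estimation error $\zeta\in K$ then costs $\zeta^\top Q\zeta\overset{\rm def}=|\Gamma\zeta|_R^2$ to leading order.

Another action $a$ senses $K$ through $S(a)\overset{\rm def}=D_xh(x,a)|_K$. The **price** of an information matrix $M\succeq0$ on $K$ is

$$p(M)\overset{\rm def}=\inf\Big\{\sum_j\theta_j\ell(x,a_j):\ \sum_j\theta_jS(a_j)^\top S(a_j)\succeq M\Big\}.$$

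The infimum is over **designs**, that is, finite families of actions with weights $\theta_j>0$. The function $p$ is monotone and sublinear. By (A2) and the bound $|S(a)|^2\le C\ell(x,a)$, it is comparable to $\operatorname{tr}M$, uniformly in $x$. In particular it is Lipschitz.

## 3 The optimal tradeoff

### 3.1 A PF-based policy and the Gaussian constant

A Kalman filter that tracks a Brownian motion with information rate $M$ has stationary covariance $M^{-1/2}$. This suggests the **Gaussian constant**

$$\kappa_G(x)\overset{\rm def}=\inf_{M\succ0}\big\{p(M)+\operatorname{tr}(QM^{-1/2})\big\},\qquad\bar\kappa_G\overset{\rm def}=\int\kappa_G\,d\mu. \tag{2}$$

The program is convex, since $M\mapsto M^{-1/2}$ is operator convex. Its value is bounded in $x$, and is positive exactly when $Q\neq0$.

Algorithm 1 uses the features $f(x)=(e^{ix_1},\dots,e^{ix_d})$. Its parameters are finitely many probing actions $a_j$, including those of (A2), and smooth positive rates $\theta_j(x)$.

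**Algorithm 1** PF-based policy $\pi_\theta$ with random probes

> Draw $x_1^{1:N}$ independently from the law of $X_1$.
> **for** $t=1,2,\dots$ **do**
> - **Estimate:** let $\hat x_t$ be the vector of arguments of $\frac1N\sum_if(x_t^i)$.
> - **Select action:** play $a_j$ with probability $\delta\theta_j(\hat x_t)$, and otherwise play $a^*(\hat x_t)$.
> - **Resample:** observe $Y_t$, and resample multinomially with weights proportional to $\exp(-\frac12|Y_t-h(x_t^i,A_t)|^2)$.
> - **Propagate:** move the particles independently according to (1).
>
> **end for**

**Proposition 1.** *Assume (A1)–(A3), and define*
$$\Psi(x,\theta)\overset{\rm def}=\sum_j\theta_j\ell(x,a_j)+\operatorname{tr}\Big[Q\Big(\sum_j\theta_jS(a_j)^\top S(a_j)\Big)^{-1/2}\Big].$$
*For fixed probes and rates, if $N$ is large enough as a function of $\varepsilon$, then*
$$\limsup_{\varepsilon\to0}\varepsilon^{-1/3}\big(J_\varepsilon(\pi_\theta)-\lambda\big)\le\int\Psi(x,\theta(x))\,\mu(dx).$$
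*The right side is convex in $\theta$, and its infimum over probes and rates is $\bar\kappa_G$.*

The proof is in Appendix B. Formula (2) treats greedy steps as uninformative about $K$. However, the controller's own error acts as an involuntary probe, and may carry as much information as the deliberate ones.

### 3.2 The limit problem

Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}H)^\perp$. With derivatives taken at $(x,a^*(x))$, define
$$B(u,\zeta)\overset{\rm def}=\Pi\,D_aD_xh[u,\zeta],\qquad u\in\mathbb R^{d_A},\ \zeta\in K.$$
The derivative of a matrix family of constant rank maps its kernel into its range. Applied to $H$, this gives

$$\Pi\,D_x^2h[w,\zeta]=-B(\Gamma w,\zeta),\qquad w\in\mathbb R^d,\ \zeta\in K. \tag{3}$$

In particular, $B(\Gamma\cdot,\cdot)$ is symmetric on $K$.

In the **limit problem at $x$**, the hidden state $Z$ is a standard Brownian motion in $K$ with $Z_0=0$. A **strategy** uses a deterministic finite partition of $[0,T]$. At the start of each interval $I$, it chooses a center $c\in\mathbb R^{d_A}$ and a matrix $M\succeq0$, from its past observations and its own random numbers. At the end of $I$ it observes

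$$O^1=M^{1/2}\!\int_IZ_s\,ds+\sqrt{|I|}\,N^1,\qquad O^2=\int_IB\big(c-\tfrac12\Gamma Z_s,\,Z_s\big)ds+\sqrt{|I|}\,N^2, \tag{4}$$

where $N^1,N^2$ are fresh standard Gaussian vectors. Its cost is
$$\mathcal C\overset{\rm def}=\int_0^T\big(|c-\Gamma Z_s|_R^2+p(M)\big)ds.$$
Let $v_x(T)$ be the infimum of $\mathbb E\,\mathcal C$ over strategies. It is superadditive (Lemma 3), so we may define
$$\kappa(x)\overset{\rm def}=\lim_{T\to\infty}\frac{v_x(T)}T=\sup_T\frac{v_x(T)}T,\qquad\bar\kappa\overset{\rm def}=\int\kappa\,d\mu.$$

**Theorem 1 (Universality).** *Under (A1)–(A3),*
$$J_\varepsilon^*=\lambda+\bar\kappa\,\varepsilon^{1/3}+o(\varepsilon^{1/3}).$$

The proof, in Appendix C, compares experiments in the sense of Le Cam (1986), and must do so causally. The main step is to reproduce an arbitrary policy inside the limit problem. We split its actions into slow and fast parts, at a frequency where they carry little energy. The fast part buys linear information, and the slow part is the center $c$. Slow second-order signals in the range of $H$ cannot be distinguished from state noise, which explains the projector $\Pi$.

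### 3.3 When the Gaussian constant is exact

We call the sensor **flat** at a regular $x$ if
$$D_x^2h[\zeta,\zeta']\in\operatorname{range}H\quad\text{for all }\zeta,\zeta'\in K.$$
By (3), this means that $B(\Gamma\cdot,\cdot)=0$ on $K$. It holds, for example, if $H$ is onto or if $h$ is locally affine in the state.

**Theorem 2.** *Under (A1)–(A3), at every regular $x$,*
$$\frac{4^{1/3}}3\,\kappa_G(x)\le\kappa(x)\le\kappa_G(x).$$
*Moreover, $\kappa(x)=\kappa_G(x)$ if and only if the sensor is flat at $x$.*

The proof is in Appendix D. Under (A1)–(A3), these results have three consequences.

- The gap $J^*_\varepsilon-\lambda$ has exact order $\varepsilon^{1/3}$ if and only if $\ker H(x)\not\subset\ker Da^*(x)$ on a set of positive measure.
- In that case, Algorithm 1 with suitable parameters has an excess cost asymptotically within a factor $1.89$ of the optimal one, since $3/4^{1/3}<1.89$.
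- If the sensor is also flat almost everywhere, this factor can be made arbitrarily close to one. Otherwise, the optimal constant is strictly smaller than (2).

## 4 The navigation example

We consider a version of the task of Coquelin et al. with a free step length, a periodic domain and an average cost. Let $A=X$ and $F=0$. Here $X_t$ is the accumulated motion noise and $-A_t$ the accumulated command, so the robot is at $X_t-A_t$. It pays and measures its squared chordal distance to the goal:
$$r(x,a)=h(x,a)=\varphi(x-a),\qquad\varphi(u)=\sum_{i=1}^d2(1-\cos u_i).$$

The assumptions hold with $\lambda=0$, $\Phi=0$, $a^*(x)=x$ and $H=0$. For (A2), use $a=0$ and the shifts of each coordinate by $\pi$ and by $\pi/2$. We have $|\nabla\varphi|^2\le4\varphi$, with asymptotic equality at the origin, so $p(M)=\frac14\operatorname{tr}M$. Also $Q=\Gamma=I$, and the quadratic signal in (4) is $|Z-c|^2-|c|^2$. The limit problem is thus the navigation task itself, with a linear sensor for sale. The sensor is not flat, and our theorems give
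$$2^{-2/3}d\ \le\ \lim_{\varepsilon\to0}\varepsilon^{-1/3}J_\varepsilon^*\ <\ 3\cdot2^{-4/3}d=\bar\kappa_G.$$

If the beacon is moved off the goal, so that $h=\varphi(x-a-b)$ with $\nabla\varphi(b)\ne0$, then $H$ is onto and (2) is exact. We have no closed form for $\kappa$ when the sensor is not flat, and we do not quantify the number of particles in Proposition 1.

## A Preliminary lemmas

Constants $C$ do not depend on $\varepsilon$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $H^+$ for the pseudoinverse of $H$, and $P,P^\perp$ for the projectors onto $K,K^\perp$.

**Lemma 1.** *For any policy, the averages of $\mathbb E\,r(X_t,A_t)-\lambda$ and of $\mathbb E\,\ell(X_t,A_t)$ over $t\le n$ differ by $O(\varepsilon+1/(n\varepsilon))$. If $\varepsilon\to0$, $n\varepsilon\to\infty$ and the second average tends to zero, then the averaged law of $X_1,\dots,X_n$ converges weakly to $\mu$.*

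*Proof.* For smooth $\phi$, the conditional mean of $\phi(X_{t+1})-\phi(X_t)$ is $\varepsilon(F\cdot\nabla\phi+\frac12\Delta\phi)+O(\varepsilon^2)$. Summing with $\phi=\Phi$ gives the first claim. In the second, (A1) lets us replace $A_t$ by $a^*(X_t)$. Every limit law therefore annihilates the generator of the greedy diffusion, and so equals $\mu$. $\square$

We always apply this lemma with $n$ so large that the average is within $o(\delta)$ of its upper limit.

**Lemma 2.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, with the same law for the first term. Suppose that each later term is conditionally Gaussian given the past, with identity covariance and respective means $m_i,m_i'$. If $\sum_i|m_i-m_i'|^2\to0$ in $\mathbb P$-probability along a family of such pairs, then their total variation distance tends to zero.*

*Proof.* Let $\mathbb P'$ use the means $m'_i$ until the sum would exceed $\eta$, and $m_i$ afterwards. By Pinsker's inequality, its distance to $\mathbb P$ is at most $\sqrt\eta/2$. It agrees with $\mathbb Q$ on the event that the sum stays below $\eta$. Hence the distance between $\mathbb P$ and $\mathbb Q$ is at most $\sqrt\eta+o(1)$. $\square$

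A strategy is **$\Lambda$-bounded** if $\int_0^T(|c|^2+\operatorname{tr}M)\le\Lambda$ always. Any strategy becomes $\Lambda$-bounded if we stop it, by setting $c=0$ and $M=0$, just before it would exceed this budget. The stopped cost $\mathcal C_\Lambda$ satisfies

$$\mathcal C_\Lambda\le C\Big(\Lambda+\int|Z|^2\Big),\qquad\mathcal C_\Lambda\le\mathcal C+C\,\mathbf 1_{\rm stop}\int|Z|^2,\qquad\{{\rm stop}\}\subset\Big\{\mathcal C+\int|Z|^2\ge\frac\Lambda C\Big\}. \tag{5}$$

**Lemma 3.** *The function $v_x$ is superadditive. For fixed $T$, restricting to $\Lambda$-bounded strategies changes $v_x(T)$ by $O(\Lambda^{-1/2})$, uniformly in $x$, and $x\mapsto v_x(T)$ is continuous on the regular set.*

*Proof.* By the symmetry in (3), translating $(Z,c)$ by $(\zeta,\Gamma\zeta)$ changes (4) only by known quantities and preserves the cost. Refining a partition only adds information. Revealing the state at an intermediate time therefore gives superadditivity.

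The second claim follows from (5), the bound $v_x(T)\le CT^2$, and the Markov and Cauchy–Schwarz inequalities.

For continuity, let $x'\to x$ and identify $K(x')$ with $K(x)$ by isometries tending to the identity. Then $\Gamma,R,B$ converge. Send each action $a^*(x)+u$ to the point of $A$ nearest to $a^*(x')+u$. This changes $S$ by $o(1)|u|$ and $\ell$ by $o(1)|u|^2$. The information lost by a design can be restored with the actions of (A2), at relative cost $o(1)$. The same holds with $x,x'$ exchanged, so the ratio of the prices tends to one uniformly. By Lemma 2 and the first bound in (5), the expected costs converge uniformly over $\Lambda$-bounded strategies. $\square$

## B Proof of Proposition 1

Let $\mathcal F_t$ be the controller's information just before it draws $A_t$, and let $b_t$ be the law of $X_t$ given $\mathcal F_t$. Write $j_t$ for the index of the probe, with $j_t=0$ at greedy steps. Put $e_t=X_t-\hat x_t$.

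**Particles.** Fix $\varepsilon$. The transition density is bounded above and away from zero. Hence $m$ steps of the exact filter bring any two initial laws within total variation distance $C_\varepsilon\rho_\varepsilon^m$, with $\rho_\varepsilon<1$, for all actions and observations (Le Gland & Oudjane, 2004).

A PF step is an exact step followed by $N$ independent draws. Their expected Wasserstein error tends to zero uniformly, since $X$ is compact. The exact step is uniformly continuous in the belief, the action and bounded observations, and the laws of the $Y_t$ are tight. Letting $N\to\infty$ and then $m\to\infty$ shows that the expected error in the features tends to zero, uniformly in $t$. We take $N$ so large that it is below $e^{-1/\varepsilon}$.

**Rough accuracy.** For an action $a_j$ of (A2), consider $\mathbf 1\{j_t=j\}Y_t/(\delta\theta_j(\hat x_t))$. Given the past and $X_t$, it has mean $h(X_t,a_j)$ and $q$-th moment $O(\delta^{1-q})$. Average it over the past with weights $\delta^2(1-\delta^2)^i$.

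For martingale differences $d_i$ and $q\ge2$, Rosenthal's inequality (Hall & Heyde, 1980) reads
$$\mathbb E\Big|\sum d_i\Big|^q\le C_q\,\mathbb E\Big(\sum\mathbb E[|d_i|^2\mid{\rm past}]\Big)^{q/2}+C_q\sum\mathbb E|d_i|^q.$$
It bounds the $q$-th moment of the noise in our average by $C(\delta^{q/2}+\delta^{q-1})$. The motion of the state contributes $O(\sqrt{\varepsilon/\delta^2})=O(\sqrt\delta)$ in $L^q$. By (A2), least squares gives an $\mathcal F_t$-measurable estimate $x'_t$ with error $O(\sqrt\delta)$ in every $L^q$, for all large $t$.

By Jensen's inequality, $b_t(f)$ is within $O(\sqrt\delta)$ of $f(x'_t)$ in $L^q$. Also, $\mathbb E[\sin e_{t,i}\mid\mathcal F_t]$ vanishes up to the particle error. Therefore
$$\|e_t\|_q=O(\sqrt\delta),\qquad\big\|\mathbb E[e_t\mid\mathcal F_t]\big\|_2=o(\sqrt\delta). \tag{6}$$

**Sharp accuracy.** Fix a compact set $\mathcal K$ of regular points and a large $t$. Put $t_0=t-\lceil\delta^{-9/4}\rceil$ and $z=\hat x_{t_0}$, and work on $\{z\in\mathcal K\}$. All local quantities are taken at $z$.

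Lift $\hat x_s$ and $X_{t_0}$ to $\mathbb R^d$ next to $z$, and continue $X_s$ by (1). Then $\rho_s=|X_s-z|+|\hat x_s-z|$ is $O(\delta^{3/8})$ in every $L^q$ for $t_0\le s\le t$. The lifting changes $e_s$ only on an event whose probability is smaller than any power of $\delta$, so (6) persists.

Let $H_0=H$, $H_j=D_xh(z,a_j)$ and $\bar M=\sum_{j\ge1}\theta_j(z)H_j^\top H_j$. Put $G=(P\bar MP)^{1/2}$ on $K$. The innovation satisfies
$$\iota_s\overset{\rm def}=Y_s-h(\hat x_s,A_s)=H_{j_s}e_s+V_s+O(\rho_s|e_s|).$$
Define an auxiliary estimate by $\tilde x_{t_0}=z$ and
$$\tilde x_{s+1}=\tilde x_s+\sqrt\varepsilon H^+\big[\mathbf 1_{j_s=0}\,\iota_s+H(\hat x_s-\tilde x_s)\big]+\delta G^{-1}P\big[\mathbf 1_{j_s\ne0}H_{j_s}^\top\iota_s+\delta\bar M(\hat x_s-\tilde x_s)\big].$$
Its error $\tilde e_s=X_s-\tilde x_s$ obeys
$$P^\perp\tilde e_{s+1}=(1-\sqrt\varepsilon)P^\perp\tilde e_s+d'_s+O\big(\sqrt\varepsilon(\rho_s+\delta)|e_s|+\varepsilon\big),$$
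$$P\tilde e_{s+1}=(I-\delta^2G)P\tilde e_s+d_s+\delta^2O\big(|P^\perp\tilde e_s|+\rho_s|e_s|+\delta\big).$$
Here $d'_s,d_s$ are martingale differences, with conditional covariances $O(\varepsilon)$ and $\varepsilon(2I+O(\rho_s))$.

By the first recursion, $\|P^\perp\tilde e_s\|_2$ is $O(\sqrt\delta)$ throughout the window and $o(\sqrt\delta)$ on its second half. Unrolling the second recursion, and using $2\varepsilon\sum_i(I-\delta^2G)^{2i}=\delta G^{-1}+o(\delta)$, gives
$$\mathbb E\big[\mathbf 1_{\mathcal K}(z)|\Gamma\tilde e_t|_R^2\big]=\delta\,\mathbb E\big[\mathbf 1_{\mathcal K}(z)\operatorname{tr}(QG^{-1})\big]+o(\delta).$$
Since $\tilde e_t-e_t$ is $\mathcal F_t$-measurable, (6) shows that replacing $\tilde e_t$ by $e_t$ increases the left side by at most $o(\delta)$.

A greedy step loses $|\Gamma e_t|_R^2+O(\rho_t|e_t|^2)$. Adding the probes, and using (6) on $\{z\notin\mathcal K\}$, we obtain
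$$\delta^{-1}\mathbb E\,\ell(X_t,A_t)\le\mathbb E\big[\mathbf 1_{\mathcal K}(z)\Psi(z,\theta(z))\big]+C\,\mathbb P(z\notin\mathcal K)^{1/2}+o(1).$$
By Lemma 1, the averaged law of $z$ tends to $\mu$. Since $\Psi$ is continuous on the regular set, the bound follows when the interior of $\mathcal K$ exhausts that set.

**The infimum.** As $M^{-1/2}$ is operator decreasing, $\kappa_G(x)$ is the infimum of $\Psi$ over designs. Extend the actions of (A2) to a dense sequence. With its first $m$ terms, the minimum of $\Psi(x,\cdot)$ over $[m^{-2},m]^m$ converges boundedly to $\kappa_G(x)$. Choose a measurable minimizer, mollify it, and use dominated convergence. $\square$

## C Proof of Theorem 1

### C.1 Lower bound

Fix $T$ and put $n=\lceil T/\delta^2\rceil$. We show that, for any policy started from a known state $X_1=z$,

$$\delta\,\mathbb E\sum_{t\le n}\ell(X_t,A_t)\ge v_z(T)-o(1), \tag{7}$$

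uniformly over policies and over $z$ in a compact set of regular points. We may assume that the left side is bounded.

All local quantities are taken at $z$. Sequences vanish for $t\le0$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for their $\ell^2$ and supremum norms on $1\le t\le n$, and $\nabla$ for the first difference.

Lift $X_t-z$ to $\omega_t=\xi_t+\zeta_t$, with $\xi_t\in K^\perp$ and $\zeta_t\in K$. Put $y_t=A_t-a^*(z)$ for $t\le n$, and $y_t=0$ afterwards. Then $\|\omega\|_\infty=O_P(\sqrt\delta)$ and $\|\omega\|=O_P(\delta^{-1/2})$. By (A1), $\mathbb E\|y\|^2=O(1/\delta)$.

**Step 1: splitting the actions.** For small $\alpha>0$, let $L$ be the causal filter with transfer function
$$\hat L(\vartheta)=\frac1{1+i\alpha^{-1}\tan(\vartheta/2)}=\frac{\alpha(1+e^{-i\vartheta})}{1+\alpha-(1-\alpha)e^{-i\vartheta}}.$$
Its kernel $(k_j)$ is nonnegative, has mass one and total variation $O(\alpha)$, and satisfies $k_j\le C\alpha e^{-\alpha j}$. Moreover,
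$$|\hat L|^2+|1-\hat L|^2=1. \tag{8}$$
Such power-complementary pairs are classical in signal processing (Vaidyanathan, 1993).

The sum of $|\hat L(1-\hat L)|^2$ over dyadic $\alpha$ is bounded uniformly in $\vartheta$. The number of dyadic values in $[\delta^{1.9},\delta^{1.6}]$ tends to infinity. By Plancherel's identity, one of them satisfies $\mathbb E\|L(1-L)y\|^2=o(1/\delta)$. Fix it, and put $c=Ly$ and $u=y-c$. Then
$$\|c\|,\|u\|=O_P(\delta^{-1/2}),\qquad\|Lu\|=\|(1-L)c\|=o_P(\delta^{-1/2}),$$
$$\|c\|_\infty\le C\sqrt\alpha\,\|y\|=o_P(1),\qquad\|\nabla c\|\le C\alpha\|y\|.$$
Since $1/\alpha=o(\delta^{-2})$, we have $\sum_jk_j\max_t|\omega_t-\omega_{t-j}|=o_P(\sqrt\delta)$. Hence, for any sequence $w$ and any bounded bilinear product,
$$\|\omega-L\omega\|_\infty=o_P(\sqrt\delta),\qquad\|L(w\omega)-(Lw)\omega\|\le o_P(\sqrt\delta)\|w\|. \tag{9}$$

Let $a_t$ be the point of $A$ nearest to $a^*(z)+u_t$, and define $q(c,\omega)=D_aD_xh[c,\zeta]+D_x^2h[\xi+\frac12\zeta,\zeta]$. With $\sigma_t=|c_t|+|\omega_t|$, Taylor's formula gives
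$$h(X_t,A_t)=h(z+\xi_t,A_t)+S(a_t)\zeta_t+q(c_t,\omega_t)+O\big(|\omega_t|\sigma_t(|u_t|+\sigma_t)\big), \tag{10}$$
$$\ell(X_t,A_t)=\ell(z,a_t)+|c_t-\Gamma\omega_t|_R^2+2u_t^\top R(c_t-\Gamma\omega_t)+O\big(\sigma_t(|u_t|+\sigma_t)^2\big). \tag{11}$$
These also hold when $a^*(z)+u_t\notin A$, since then $|u_t|$ is bounded below and $|a_t-A_t|\le|c_t|$. The remainder in (10) is $o_P(1)$ in $\ell^2$. The remainders in (11) sum to $o_P(1/\delta)$.

**Step 2: absorbing the slow signal in the range of $H$.** Define
$$\psi_t=H^+q\big(c_{t-1},(L\omega)_{t-1}\big),\qquad\tilde\xi_t=\xi_t+\psi_t.$$
The shift is predictable, so $\xi$ can be recovered recursively from $(\tilde\xi,\zeta,Y)$ and the policy's random numbers. Step 1 gives
$$\|\psi\|=O_P(1),\qquad\|\psi\|_\infty=o_P(\sqrt\delta),\qquad\|\nabla\psi\|=O_P(\alpha)=o_P(\sqrt\varepsilon),$$
and $\|H\psi-(I-\Pi)q(c,\omega)\|=o_P(1)$. Also,
$$h(z+\tilde\xi_t,A_t)=h(z+\xi_t,A_t)+H\psi_t+O\big(|\psi_t|(|y_t|+|\omega_t|+|\psi_t|)\big).$$
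By (3) and (10), $h(X_t,A_t)$ therefore equals $h(z+\tilde\xi_t,A_t)+f_t+g_t$, up to $o_P(1)$ in $\ell^2$, where
$$f_t=S(a_t)\zeta_t,\qquad g_t=B\big(c_t-\Gamma\tilde\xi_t-\tfrac12\Gamma\zeta_t,\ \zeta_t\big).$$

**Step 3: separating the two signals.** We have $S(a_t)=D_aD_xh[u_t,\cdot]+O(|u_t|^2)$, and
$$\|L(|u|^2)\|\le C\sqrt\alpha\,\|u\|^2=o_P(\delta^{-1/2}).$$
Thus (9) gives $\|Lf\|=o_P(1)$. Applying $1-L$ to the first argument of $B$ in $g$ gives a sequence of norm $o_P(\delta^{-1/2})$. So (9) also gives $\|(1-L)g\|=o_P(1)$.

Let $\mathbb Q$ be the law under which $\tilde\xi$ and $\zeta$ are independent driftless Gaussian walks with step covariance $\varepsilon I$, and
$$Y_t=h(z+\tilde\xi_t,A_t)+\big((1-L)f+Lg\big)_t+V_t. \tag{12}$$
The actions are still computed from $Y$ by the given policy. Under the true law $\mathbb P$, the squared shifts of the normalized state increments sum to at most $C(n\varepsilon+\|\nabla\psi\|^2/\varepsilon)=o_P(1)$. By Lemma 2, the two laws of $(\tilde\xi,\zeta,Y)$, taken jointly with the policy's random numbers, are at total variation distance $o(1)$.

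**Step 4: generating $\mathbb Q$ in the limit problem.** Use intervals of length $\delta^2$, and put $\zeta_t=\sqrt\delta\,Z_{(t-1)\delta^2}$. For now, freeze $Z$ at the left endpoint of each interval, both in (4) and in the cost.

The strategy draws $\tilde\xi$ itself. At step $t$ it computes $A_t$, and chooses the center $(c_t-\Gamma\tilde\xi_t)/\sqrt\delta$ and the matrix $M=S(a_t)^\top S(a_t)/\delta$. After rescaling, a polar decomposition of $S(a_t)$ and the addition of independent noise, (4) provides $f_t+N_t^1$ and $g_t+N_t^2$. Here $N^1,N^2$ are independent standard white noises in $\mathbb R^{d_Y}$. The strategy draws their values for $t\le0$ itself, and gives the policy
$$Y_t=h(z+\tilde\xi_t,A_t)+\big((1-L)(f+N^1)+L(g+N^2)\big)_t.$$
By (8), $(1-L)N^1+LN^2$ is a standard white noise. The resulting law is exactly (12).

**Step 5: comparing costs.** The cost of this strategy satisfies
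$$\mathcal C\le\delta\sum_{t\le n}\big(|c_t-\Gamma(\tilde\xi_t+\zeta_t)|_R^2+\ell(z,a_t)\big).$$
It remains to control the cross term in (11). By (8), $\sum_{t\in\mathbb Z}u_t^\top Rc_t=0$. Since $u_t=-c_t$ for $t>n$, it follows that $\sum_{t\le n}u_t^\top Rc_t\ge0$.

Next, let $L^*$ be the adjoint of $L$. The estimate behind (9) gives
$$\|(1-L^*)(\omega\mathbf 1_{[1,n]})\|\le o_P(\delta^{-1/2})+C\alpha^{-1/2}\|\omega\|_\infty=o_P(\delta^{-1/2}).$$
Hence $\sum_{t\le n}u_t^\top R\Gamma\omega_t=o_P(1/\delta)$. Under $\mathbb P$ we conclude that
$$\mathcal C\le\delta\sum_{t\le n}\ell(X_t,A_t)+o_P(1).$$

Stop the strategy at budget $\Lambda$. By (5), $\mathcal C_\Lambda$ is bounded in $L^2$ under both laws, and
$$\mathbb E_{\mathbb Q}\,\mathcal C_\Lambda=\mathbb E_{\mathbb P}\,\mathcal C_\Lambda+o(1)\le\delta\,\mathbb E_{\mathbb P}\sum_{t\le n}\ell(X_t,A_t)+C\Lambda^{-1/2}+o(1).$$
For a $\Lambda$-bounded strategy, unfreezing $Z$ changes the expected cost by $o(1)$, by Lemma 2 and the uniform continuity of $Z$. Letting $\Lambda\to\infty$ proves (7).

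Finally, take any policy with average loss $O(\delta)$, and a continuous $\chi\in[0,1]$ with compact support in the regular set. Apply (7) from each time $t$, conditionally on $X_t$ and the entire past, and average over $t$. Lemma 1 gives
$$\liminf_{\varepsilon\to0}\frac{J^*_\varepsilon-\lambda}\delta\ge\frac1T\int\chi(x)\,v_x(T)\,\mu(dx).$$
Let $\chi$ increase to one on the regular set, and then let $T\to\infty$.

### C.2 Upper bound

We run strategies of the limit problem on successive blocks of time. We use that $\kappa\le\kappa_G$ is bounded, which Appendix D proves independently.

For an integer $T\ge2$, put $w_x=v_x(T)-v_x(T-1)\ge0$. Since $v_x(T)\le T\kappa(x)$, there are arbitrarily large $T$ with $\int w\,d\mu\le\bar\kappa+1$. We use only such $T$. Below, the constants $C$ depend only on the model.

**Step 1: an imperfect start.** At a regular $x$, choose a strategy with a finite budget and expected cost at most $v_x(T)+1$. Its expected cost on $[1,T]$ is at least $v_x(T-1)$. So its expected cost on $[0,1]$ is at most $w_x+1$.

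Suppose now that $Z$ starts at $\zeta_0$, with $|\zeta_0|\le\eta\le1$. Compare this run with the run from zero, in which we replace the path by $Z_s+(1-s)_+\zeta_0$ and keep the observations. The derivative in $Z$ of the quadratic signal is $B(c-\Gamma Z,\cdot)$. By the Cameron–Martin formula, the relative entropy of the second law with respect to the first is at most
$$C\eta^2\,\mathbb E_0\int_0^1\big(1+\operatorname{tr}M+|c-\Gamma Z|^2\big)ds\le C\eta^2(1+w_x).$$
The replacement increases the expected cost by at most $C(1+w_x)$. For any truncation level $\Lambda'$, Pinsker's inequality gives
$$\mathbb E_{\zeta_0}\big[(\mathcal C/T)\wedge\Lambda'\big]\le\bar v(x)\overset{\rm def}=\frac{v_x(T)}T+C(1+w_x)\Big(\frac1T+\Lambda'\eta\Big). \tag{13}$$

**Step 2: running the strategy in the POMDP.** Suppose that the controller knows a point $z$ within $\eta\sqrt\delta$ of the state, and that $z\to x$ as $\varepsilon\to0$. Identify the kernels and ranges at $z$ and $x$ by isometries tending to the identity.

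We allow pauses that total $O(1/\delta)$ steps, and do not count them in the controller's clock. Over $n=\lceil T/\delta^2\rceil$ steps, the pauses and the drift move the state by $O_P(\delta)$. Thus $X_t-z=\xi_t+\zeta_t$ is a rescaled Brownian motion up to $O_P(\delta)$. We denote the $K$-component of that motion by $\sqrt\delta Z$.

The controller tracks $\xi$ by $\hat\xi_1=0$ and
$$\hat\xi_{t+1}=\hat\xi_t+\sqrt\varepsilon\big[H^+(Y_t-h(z,A_t))-\hat\xi_t\big].$$
The strategy's controls are bounded. So there is a finite list of designs such that each $M$ it uses is dominated by one costing at most $p(M)+1/T$. On an interval $I$ with center $c$ and design $(\theta_j,a_j)$, the controller plays $a_j$ at $\lceil\theta_j|I|/\delta\rceil$ evenly spread steps. At all other steps it plays $a^*(z+\hat\xi_t)+\sqrt\delta\,c$.

The tracking error contracts by the factor $1-\sqrt\varepsilon$. Its Gaussian inputs contribute $O_P(\varepsilon^{1/4}\log(1/\varepsilon))$. The probes contribute $O_P(\sqrt\varepsilon\,\delta^{-1}\sqrt\delta)=O_P(\delta)$. The other nonlinear terms contribute $O_P(\delta+\sqrt\delta\,\|\hat\xi\|_\infty)$. Hence $\hat\xi-\xi$ is uniformly $O_P(\sqrt\delta)$, and uniformly $o_P(\sqrt\delta)$ after the first $o(n)$ steps.

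After those steps, Taylor's formula and (3) give the means of the residuals $Y_t-h(z+\hat\xi_t,A_t)$:

- at a probe $a_j$, the mean is $\sqrt\delta\,S(a_j)Z+o_P(\sqrt\delta)$;
- at another step, the mean of its image under $\Pi$ is $\delta B(c-\frac12\Gamma Z,Z)+o_P(\delta)$.

During the initial steps the same holds with $O_P$ in place of $o_P$. There are $O(1/\delta)$ probes and $O(1/\delta^2)$ other steps, so the squared errors sum to $o_P(1)$. This remains true when each signal is replaced by its average over the slice of $I$ that the step represents.

By Lemma 2, up to total variation $o(1)$, normalized sums of residuals therefore provide $O^2$ and the observations $\sqrt{\theta_j}S(a_j)\int_IZ+\sqrt{|I|}N_j$. Since the design dominates $M$, a linear contraction and independent noise turn the latter into $O^1$. The controller passes these observations to the strategy.

Let $\mathcal S$ be the average of $\ell/\delta$ over the $n$ steps. Taylor's formula gives $\mathcal S\le(\mathcal C+1)/T+o_P(1)$. All of this holds for every sequence $z\to x$, and $\bar v$ is continuous by Lemma 3. Cover a compact regular set $\mathcal K$ by finitely many neighborhoods and enlarge the constant in (13). For small $\varepsilon$ we obtain controllers such that
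$$\mathbb E[\mathcal S\wedge\Lambda']\le\bar v(z)\quad\text{whenever }z\in\mathcal K\text{ and }|X_1-z|\le\eta\sqrt\delta. \tag{14}$$

**Step 3: joining the blocks.** A *burst of size $b$* plays each action of (A2) $\lceil b/\delta\rceil$ times. For small $\varepsilon$, least squares then locates the state with $L^4$ error at most $C\sqrt{\delta/b}$, whatever the past.

Each block begins with a burst of size $b\ge1$, which gives $z$. We then run the controller of Step 2, and pause it every $\lfloor\delta^{-2}\rfloor$ steps for a burst of size $\gamma\le1$. The latest burst estimate $\tilde x_t$ satisfies $\|X_t-\tilde x_t\|_4^2\le C\delta/\gamma$. The bursts add at most $C\delta(\gamma+b/T)$ to the average loss.

We override the controller if $z\notin\mathcal K$, or just before $\sum_t|A_t-a^*(\tilde x_t)|^2$, summed over its steps, would exceed $\Lambda\delta n$. Its remaining actions in the block are then replaced by $a^*(\tilde x_t)$.

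Let $\mathcal S'$ be the resulting average of $\ell/\delta$ outside bursts. Let $\mathcal E$ be the average of $|X_t-\tilde x_t|^2/\delta$, so that $\|\mathcal E\|_2\le C/\gamma$. Then
$$\mathcal S'\le C(\Lambda+\mathcal E),\qquad\mathcal S'\le\mathcal S\,\mathbf 1_{\mathcal K}(z)+C\mathcal E\,\mathbf 1_{\rm override}.$$
Take $\Lambda'\ge\Lambda$, and put $\bar s=\mathbb E[(\mathcal S\wedge\Lambda')\mathbf 1_{\mathcal K}(z)]$. By (14),
$$\bar s\le\mathbb E[\bar v(z)\mathbf 1_{\mathcal K}(z)]+C\Lambda'/(b\eta^2).$$
Markov's inequality, applied to the run without override, bounds the probability of an override by $\mathbb P(z\notin\mathcal K)+C(\bar s+1/\gamma)/\Lambda$. Consequently,
$$\mathbb E\,\mathcal S'\le\bar s+\frac C\gamma\Big(\mathbb P(z\notin\mathcal K)+\frac{\bar s+1/\gamma}\Lambda\Big)^{1/2}+\frac{C(\Lambda+1/\gamma)^2}{\Lambda'}.$$

The average loss is $O(\delta)$, and the state moves by $o_P(1)$ within a block. By Lemma 1, the law of $z$, averaged over blocks, tends to $\mu$. Also $\int\bar v\,d\mu\le\bar\kappa+C(1/T+\Lambda'\eta)$.

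Average the last display over blocks, using Jensen's inequality for the square root. Now choose, in this order, $\gamma$ small, $\mathcal K$ with interior of measure near one, $\Lambda$ large, $\Lambda'$ large, $\eta$ small, $b$ large and $T$ large. Every error term becomes arbitrarily small. Hence $\limsup(J^*_\varepsilon-\lambda)/\delta\le\bar\kappa$. $\square$

## D Proof of Theorem 2

If $Q=0$, both constants vanish and the sensor is flat. Assume that $Q\neq0$.

**Upper bound.** Extend the objective in (2) to singular $M$ by its limit along $M+\eta I$. The extension is lower semicontinuous and coercive, so it has a minimizer $M$. Finiteness implies $\ker M\subset\ker\Gamma$. If we use this $M$ and centers in $\Gamma K$, then by (3) the component of $Z$ in $\ker M$ affects neither cost nor observations. We discard it, and work on $K_1=\operatorname{range}M$, where $G=M^{1/2}$ is positive definite.

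Use intervals of length $\tau$, the update $m\leftarrow m+O^1-\tau Gm$, and the center $c=\Gamma m$. As $\tau\to0$, the error $e=Z-m$ converges, in every $L^q$ and uniformly in time, to the solution of
$$de=-Ge\,ds+dZ-dW.$$
Here $W$ is the Brownian noise of the linear sensor. The stationary covariance is $G^{-1}$. The average cost therefore tends to $p(M)+\operatorname{tr}(QG^{-1})=\kappa_G$.

**Strict inequality when the sensor is not flat.** Some coordinate of $B(\Gamma e,e)$ is a nonzero quadratic form $e^\top\Xi e$ on $K_1$, with $\Xi$ symmetric. When $c=\Gamma m$, the quadratic signal in (4) equals $\frac12B(\Gamma m,m)-\frac12B(\Gamma e,e)$.

Divide time into cycles of length 3. We compute in the stationary limit with $\tau\to0$, and write $[0,3]$ for a cycle. Keep $c=\Gamma m$ on $[0,2]$. At time 2 the strategy knows
$$\nu=m_2-m_1,\qquad\chi=\int_0^1\big(e_s^\top\Xi e_s-\operatorname{tr}(\Xi G^{-1})\big)ds+\text{independent centered noise}.$$
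Since $\nu=Z_2-Z_1+e_1-e_2$, the Gaussian fourth-moment formula gives, for $t\in[2,3]$,
$$\Theta_t\overset{\rm def}=\mathbb E[e_t\nu^\top\chi]=2\int_0^1e^{-G(t-s)}G^{-1}\Xi G^{-1}e^{-G(1-s)}(I-e^{-G})\,ds.$$
In an orthonormal eigenbasis of $G$, each entry of $\Theta_2$ is a positive multiple of the same entry of $\Xi$.

Let $\mathcal U$ be the largest $G$-invariant subspace of $K_1\cap\ker\Gamma$, and adapt the eigenbasis to it. By (3), $\Xi$ annihilates $\mathcal U$. Thus $\Xi$, and hence $\Theta_2$, has a nonzero row outside $\mathcal U$. So the range of $\Theta_2$ is not contained in $\mathcal U$, and $\Gamma\Theta_t=\Gamma e^{-G(t-2)}\Theta_2$ does not vanish identically on $[2,3]$.

On $[2,3]$, use $c=\Gamma(m_t+\beta\Theta_t\nu\chi)$. This does not affect $m$. The average cost becomes
$$\kappa_G-\frac{2\beta}3\int_2^3\operatorname{tr}(\Theta_t^\top Q\Theta_t)\,dt+O(\beta^2),$$
which is less than $\kappa_G$ for small $\beta>0$.

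**Lower bound.** We use the Cameron–Martin form of the van Trees argument (Bobrovsky & Zakai, 1976). Take strategies with finite budgets whose average cost $\bar c$ on $[0,T]$ tends to $\kappa$ as $T\to\infty$. Let $m_t$ be the conditional mean of $Z_t$ given the strategy's information, and put $e_t=Z_t-m_t$.

Write $\langle\cdot\rangle$ for the expectation averaged over $[0,T]$, and define
$$\mathcal I_s=M+B(c-\Gamma Z_s,\cdot)^\top B(c-\Gamma Z_s,\cdot),\qquad\bar M=\langle\mathcal I\rangle,\qquad\bar e=\langle e^\top Qe\rangle.$$
Then $\bar c=\bar e+\langle|c-\Gamma m|_R^2+p(M)\rangle$.

Probing at $a^*+su$ with weight $s^{-2}$, and letting $s\to0$, shows that $p(B(u,\cdot)^\top B(u,\cdot))\le|u|_R^2$. If the sensor is flat, then also $B(c-\Gamma Z,\cdot)=B(c-\Gamma m,\cdot)$. By sublinearity,
$$p(\bar M)\le\bar c\ \text{ always},\qquad p(\bar M)\le\bar c-\bar e\ \text{ if the sensor is flat}. \tag{15}$$
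In particular, $\bar M$ stays bounded.

Fix $\eta>0$ and put $G=(\bar M+\eta I)^{1/2}$. For $t\ge\sqrt T$, let $\phi(s)=\min(s,1)e^{-G(t-s)}$ on $[0,t]$. Let $\varpi$ be the density, given $Z$ and the strategy's random numbers, of the observations received by time $t$. Define
$$W_t=\int_0^t\phi'(s)\,dZ_s-\partial_\phi\log\varpi,$$
where $\partial_\phi$ differentiates in $Z$ along the columns of $\phi$. Set $W_t=0$ for $t<\sqrt T$.

The controls are bounded and the signals are polynomial in $Z$. Gaussian integration by parts, with the observations held fixed, gives $\mathbb E[e_tW_t^\top]=\phi(t)=I$ for $t\ge\sqrt T$. Given $Z$, the term $\partial_\phi\log\varpi$ is a sum of martingale differences. The Cauchy–Schwarz inequality on each interval yields
$$\mathbb E[W_tW_t^\top]\preceq\int_0^t\big(\phi'(s)^2+\phi(s)\,\mathbb E[\mathcal I_s]\,\phi(s)\big)ds.$$
Averaging over $t$ and using $\bar M\preceq G^2$, we get
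$$\langle WW^\top\rangle\preceq\tfrac12G+\int_0^\infty e^{-Gs}\bar Me^{-Gs}ds+o(1)\preceq G+o(1).$$
Expanding $\langle|Q^{1/2}(e-G^{-1}W)|^2\rangle\ge0$ now gives $\bar e\ge\operatorname{tr}(QG^{-1})-o(1)$.

Optimizing (2) over the multiples of any $M\succ0$ shows that
$$p(M)\,[\operatorname{tr}(QM^{-1/2})]^2\ge4(\kappa_G/3)^3.$$
Apply this with $M=G^2$. Let $T\to\infty$ along a subsequence on which $\bar e\to e_\infty\le\kappa$, and then let $\eta\to0$. The first bound in (15) gives
$$4(\kappa_G/3)^3\le\kappa e_\infty^2\le\kappa^3,$$
so $\kappa\ge4^{1/3}\kappa_G/3$. If the sensor is flat, the second bound gives
$$4(\kappa_G/3)^3\le(\kappa-e_\infty)e_\infty^2\le4(\kappa/3)^3,$$
so $\kappa\ge\kappa_G$. $\square$

## References

arXiv:2612.11287 (2026). *Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps*.

Bar-Shalom, Y., & Tse, E. (1974). Dual effect, certainty equivalence, and separation in stochastic control. *IEEE Transactions on Automatic Control*, *19*, 494–500.

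Bobrovsky, B., & Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Transactions on Information Theory*, *22*, 45–52.

Coquelin, P.-A., Deguest, R., & Munos, R. (2008). Particle filter-based policy gradient in POMDPs. *Advances in Neural Information Processing Systems 21*.

Feldbaum, A. A. (1960). Dual control theory I. *Automation and Remote Control*, *21*.

Graves, T. L., & Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, *35*, 715–743.

Hall, P., & Heyde, C. C. (1980). *Martingale limit theory and its application*. Academic Press.

Keskin, N. B., & Zeevi, A. (2017). Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research*, *42*, 277–307.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. Springer.

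Le Gland, F., & Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Annals of Applied Probability*, *14*, 144–187.

Maynard-Zhang, L., Choi, S., Sattar, Y., Jedra, Y., Dean, S., & Fazel, M. (2026). *Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations*. arXiv:2610.33412.

Min, S., & Russo, D. (2023). *An information-theoretic analysis of nonstationary bandit learning*. arXiv:2302.04452.

Picard, J. (1986). Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM Journal on Applied Mathematics*, *46*, 1098–1125.

Platt, R., Tedrake, R., Kaelbling, L., & Lozano-Pérez, T. (2010). Belief space planning assuming maximum likelihood observations. *Robotics: Science and Systems*.

Roy, N., & Thrun, S. (1999). Coastal navigation with mobile robots. *Advances in Neural Information Processing Systems 12*.

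Vaidyanathan, P. P. (1993). *Multirate systems and filter banks*. Prentice Hall.

Ziemann, I., & Sandberg, H. (2022). *Regret lower bounds for learning linear quadratic Gaussian systems*. arXiv:2201.01680.
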